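\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\argmin}{\mathop{\arg\min}}

\title{Sharp Generalization Bounds for Sparse M-estimation:\\ the Condition Number and the Price of a Sparse Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a smooth convex loss has a $k$-sparse population minimizer in $\R^p$. Yuan and Li (2020) bounded the excess risk of $\ell_0$-constrained empirical risk minimization ($\ell_0$-ERM) by $\kappa\cdot\sigma^2k\log(p)/(\mu n)$. Here $\sigma$ is the gradient noise at the minimizer, $\mu$ is the restricted strong convexity, and $\kappa$ is the smoothness of the loss divided by $\mu$.

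We determine the exact worst-case order. With $H=k\log(ep/k)$ and $n\ge H$, it is $\frac{\sigma^2H}{\mu n}(1+\kappa H/n)$, and our upper and lower bounds also match in the confidence level. We then show that $\ell_0$-ERM is not minimax optimal. The minimax rate is $\frac{\sigma^2H}{\mu n}(1+\kappa/n)$, which is smaller by a factor of up to $H$. The loss comes from the sparsity of the output. We construct a learner with $s\ge k$ nonzero entries and excess risk $\frac{\sigma^2H}{\mu n}\bigl(1+\frac{\kappa}{n}(1+kH/s)\bigr)$. For $s$ below a constant fraction of $p$, this is optimal up to logarithmic factors. It is optimal up to constants when $p/s$ and $n/k$ are at least a fixed power of $p/k$. Thus about $k^2$ output coordinates are needed, and suffice, to match unrestricted learners at every condition number.
\end{abstract}

\section{Introduction}

This paper concerns the stochastic risk minimization problem
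\[
\min_{w\in\W}F(w):=\E_{\xi\sim\mathcal D}[\ell(w;\xi)],
\]
where $\W\subseteq\R^p$ is closed and convex, $\ell(\cdot;\xi)$ is a convex loss, and $\mathcal D$ is seen only through an i.i.d.\ sample $S=\{\xi_i\}_{i=1}^n$. Call a vector $k$-sparse if it has at most $k$ nonzero entries. When $F$ has a $k$-sparse minimizer $\bar w$, the natural estimator is $\ell_0$-ERM:
\[
w_{S,k}\in\argmin_{w\in\W,\ \|w\|_0\le k}F_S(w),\qquad F_S(w):=\frac1n\sum_{i=1}^n\ell(w;\xi_i).
\]
We measure an estimate $w$ by its \emph{excess risk} $\Ex(w):=F(w)-F(\bar w)$ and its \emph{generalization gap} $F(w)-F_S(w)$.

Yuan and Li~\cite{YL20} call this the white-box regime. They assume that each loss is $L$-smooth, that the gradient at $\bar w$ has $\sigma^2$-sub-Gaussian entries, and that $F_S$ is restricted $\mu$-strongly convex. Their Theorem~1 then gives, at confidence level $\delta$,
\begin{equation}\label{eq:old}
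\Ex(w_{S,k})\le\mathcal O\left(\kappa\cdot\frac{\sigma^2k\log(p/\delta)}{\mu n}\right),\qquad\kappa:=\frac L\mu .
\end{equation}
For bounded $\kappa$ this is minimax optimal up to logarithms. However, $\kappa$ compares the worst curvature of a single loss with an average curvature, and it is seldom bounded. For example, the losses of linear and logistic regression have rank-one Hessians, so $p\mu\le\operatorname{tr}\nabla^2F_S\le L$ and $\kappa\ge p$. We ask how much of the factor $\kappa$ is real for $\ell_0$-ERM, and whether another learner can do better.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
Result & Learner & Factor on $\frac{\sigma^2H}{\mu n}$ & Lower bound\\
\hline
\cite[Theorem 1]{YL20} & $\ell_0$-ERM & $\kappa\log(ep)/\log(ep/k)$ & ---\\
\hline\hline
Theorem~\ref{thm:erm} & $\ell_0$-ERM & $1+\kappa H/n$ & Theorem~\ref{thm:ermlow}\\
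\hline
Theorem~\ref{thm:refine}(a) & $s$-sparse output & $1+\frac\kappa n\left(1+\frac{kH}s\right)$ & Theorem~\ref{thm:minimax}(a,b)\\
\hline
Theorem~\ref{thm:refine}(b) & unrestricted output & $1+\kappa/n$ & Theorem~\ref{thm:minimax}(a)\\
\hline
\end{tabular}
\caption{Excess risk at a fixed confidence level, for $n\ge H=k\log(ep/k)$. The lower bounds for $\ell_0$-ERM and for unrestricted output match up to constants. For $s$-sparse output this is so in the range of Corollary~\ref{cor:minimax}.}
\label{tab:results}
\end{table}

\medskip\noindent\textbf{Our results:} We answer both questions under the hypotheses behind~\eqref{eq:old}. Table~\ref{tab:results} lists the rates.
\begin{itemize}
\item \emph{The exact rate of $\ell_0$-ERM.} The factor $\kappa$ in~\eqref{eq:old} can be replaced by $1+\kappa\min\{1,(H+\log(1/\delta))/n\}$, and $p$ by $ep/k$ (Theorem~\ref{thm:erm}). The same gain holds for the generalization gap and in expectation. For $p\ge256k$, the excess risk bound is tight in all of $n,p,k,\sigma,\mu,L,\delta$, however ties are broken (Theorem~\ref{thm:ermlow}).
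\item \emph{A better learner.} Refining the $\ell_0$-ERM on fresh data, with $s$ output coordinates, multiplies the term $\kappa H/n$ by $k/s$ until it reaches $\kappa/n$ (Theorem~\ref{thm:refine}). Random sparsification of a dense estimate gives only $\kappa k/s$ for this term, which does not decay with $n$.
\item \emph{Minimax lower bounds.} The resulting trade-off between risk and output sparsity is essentially optimal, even for learners with unlimited computation (Theorem~\ref{thm:minimax}).
\end{itemize}

\noindent\textbf{Paper organization:} Section~\ref{sec:related} discusses earlier work and the sources of our tools. Section~\ref{sec:erm} treats $\ell_0$-ERM, Section~\ref{sec:relaxed} treats general learners, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Risk bounds for sparse M-estimation.} Our starting point is~\cite[Theorem 1]{YL20}, which bounds $\|w_{S,k}-\bar w\|^2$ and multiplies by $L/2$. The sequel~\cite{YL22} studies Iterative Hard Thresholding (IHT), and its well-specified bound also goes through the estimation error. For sparse linear regression, the rate $k\log(ep/k)/n$ is classical~\cite{RWY11,BLT18}. Those analyses use the form of the model and give sharper guarantees for it than a worst-case theory can. We take from~\cite{BLT18} the use of Jensen's inequality to control the largest noise coordinates.

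\medskip\noindent\textbf{ERM with smooth convex losses.} The self-bounding property of smooth nonnegative functions is the basis of the optimistic rates in~\cite{SST10}. Zhang, Yang and Jin~\cite{ZYJ17} apply it to losses centered at the minimizer, and obtain fast rates for dense ERM once $n\gtrsim\kappa p\log n$. The proof of Theorem~\ref{thm:erm} is a sparse, localized relative of their argument. It needs no condition on $n$ and loses no factor $\log n$. Feldman~\cite{F16} proved lower bounds for dense ERM by penalizing a random subset of a code; see~\cite{BL26} for recent progress. Our hard instances build on that idea.

\medskip\noindent\textbf{Sparse stochastic approximation.} The strongest general guarantees known to us come from multistage mirror descent~\cite{ANW12,JKT20,IBJP23,IJLL23}. Juditsky, Kulunchakov and Tsyntseus~\cite[Theorem 2.1]{JKT20} bound the expected excess risk of a dense output by $\mathcal O(\varsigma^2k\log(p)/(\mu n))$ plus an exponentially decaying term, once $n\gtrsim(\nu/\mu)k\log p$. Here $\varsigma^2=\E\|\nabla\ell(\bar w;\xi)\|_\infty^2$, and $\nu$ is the smoothness in the $\ell_1$ norm. So a leading term free of $\kappa$ was already known for these methods. They need only growth of the population risk, and in particular models $\nu$ is much smaller than $L$. Over the class studied here, however, $\nu$ can equal $L$ and $\varsigma^2$ can be of order $\sigma^2\log p$. On this class Theorem~\ref{thm:refine}(b) lowers the required sample size from $\kappa k\log p$ to the optimal order $\kappa$, and it has the optimal logarithm in the leading term.

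\medskip\noindent\textbf{Trading accuracy for sparsity.} Maurey's sampling argument~\cite{P81} is the standard way to sparsify a predictor~\cite{SSZ10}. Relaxed sparsity is also used to make sparse optimization tractable~\cite{JTK14,AS22}, and there is a conditional hardness result in that direction~\cite{LMW26}. The trade-off studied here is statistical. Our learner combines known devices: the be-the-leader argument~\cite{KV05}, the signed simplex of exponentiated gradient~\cite{KW97}, averaging of exponential weights~\cite{JRT08}, and confidence boosting by validation (see, e.g.,~\cite{M17}). The additional step is Lemma~\ref{lem:sampling}, which charges the sampling error to the movement of the weights. Our lower bound for sparse outputs uses the $\ell_1$ isometry of expanders~\cite{BGIKS08}.

\section{Generalization Bounds for $\ell_0$-ERM}\label{sec:erm}

\subsection{Preliminaries}

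We write $\|\cdot\|$ for the Euclidean norm and $C,c$ for positive universal constants that may change from line to line. Let $1\le k\le p$, $L\ge\mu>0$, $\sigma>0$ and $\delta\in(0,1/2]$. Define
\[
H=k\log\frac{ep}k,\qquad\Lambda=\log\frac{ep}{k\delta},\qquad\epsilon_n=\frac{\sigma^2k\Lambda}{\mu n},\qquad\phi_n(t)=\min\Bigl\{1,\frac tn\Bigr\}.
\]
The following are the white-box hypotheses of~\cite{YL20}.

\begin{assumption}\label{as:smooth}
Every $\ell(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient on $\R^p$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is a $k$-sparse $\bar w\in\W$ such that $\E\exp(t\nabla_j\ell(\bar w;\xi))\le\exp(\sigma^2t^2/2)$ for all $j\in[p]$ and $t\in\R$. In particular $\E\nabla\ell(\bar w;\xi)=0$. The coordinates may be dependent.
\end{assumption}

\begin{assumption}\label{as:rsc}
With probability at least $1-\delta'_n$, all $w,w'\in\W$ with $\|w-w'\|_0\le2k$ satisfy
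$F_S(w)-F_S(w')-\langle\nabla F_S(w'),w-w'\rangle\ge\frac\mu2\|w-w'\|^2$.
\end{assumption}

An instance is \emph{regular} if Assumptions~\ref{as:smooth} and~\ref{as:noise} hold and every loss is nonnegative and $\mu$-strongly convex. Assumption~\ref{as:rsc} then holds with $\delta'_n=0$ for every $n$. All our lower bounds use regular instances.

\subsection{Main results}

\begin{theorem}\label{thm:erm}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:rsc} hold.
\begin{itemize}
\item[(a)] With probability at least $1-\delta-\delta'_n$, every $k$-sparse $w\in\W$ with $F_S(w)\le F_S(\bar w)+\epsilon_n$, and in particular $w_{S,k}$, satisfies
\begin{equation}\label{eq:erm}
\Ex(w)\le C\epsilon_n\Bigl(1+\kappa\,\phi_n\bigl(H+\log(1/\delta)\bigr)\Bigr).
\end{equation}
If $0\le\ell(\bar w;\xi)\le M$, then with the same probability $F(w)-F_S(w)$ is at most the right side of~\eqref{eq:erm} plus $M\sqrt{\log(3/\delta)/(2n)}$.
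\item[(b)] If $\|w\|\le R$ on $\W$, then
\[
\E\,\Ex(w_{S,k})\le\E[F(w_{S,k})-F_S(w_{S,k})]\le C\frac{\sigma^2H}{\mu n}\bigl(1+\kappa\,\phi_n(H)\bigr)+3LR^2\delta'_n .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Subtract from each loss its tangent plane at $\bar w$. The remainder is nonnegative and has mean $\Ex(w)$. At the estimator its empirical mean is $\mathcal O(\epsilon_n)$, with no factor $\kappa$. We compare the two means by chaining over a sparse ball of squared radius $\mathcal O(\epsilon_n/\mu)$. Smoothness enters only through this comparison. See Appendix~\ref{app:erm} for the proof.
\end{proof}

The second term in~\eqref{eq:erm} is necessary.

\begin{theorem}\label{thm:ermlow}
Let $p\ge256k$ and $\delta\le\delta_0:=1/2000$. For all $n,\sigma,\mu,L$ there is a regular instance on which, with probability greater than $\delta$, every $\ell_0$-ERM solution satisfies
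\[
\Ex(w_{S,k})\ge c\,\epsilon_n\Bigl(1+\kappa\,\phi_n\bigl(H+\log(1/\delta)\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The noise makes exponentially many supports equally attractive. Each observation penalizes a random fraction, about $H/n$, of them. Some support escapes all $n$ penalties and is selected, but it is penalized at the usual rate on new data. See Appendix~\ref{app:ermlow} for the proof.
\end{proof}

Taking $\delta=\delta_0$ shows that the main term of Theorem~\ref{thm:erm}(b) is also tight, for both the excess risk and the gap.

\subsection{Comparison to the earlier bound}

Up to a constant, \eqref{eq:erm} is never larger than~\eqref{eq:old}. For fixed $\delta$ and $n\ge H$, it is smaller by a factor of order at least $\min\{\kappa,n/H\}$. By Theorem~\ref{thm:ermlow}, the condition number leaves the worst-case risk of $\ell_0$-ERM exactly when $\kappa\lesssim1$ or $n\gtrsim\kappa H$.

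\begin{remark}
The proof of Theorem~\ref{thm:erm} uses smoothness only along $4k$-sparse directions, so $L$ may be replaced by the corresponding restricted constant of the losses. Part (a) also covers approximate solvers. For instance, IHT reaches $F_S(w)\le F_S(\bar w)+\epsilon_n$ under the sparsity relaxation conditions of~\cite{JTK14}.
\end{remark}

\section{Generalization Bounds with Relaxed Output Sparsity}\label{sec:relaxed}

A \emph{learner} is a possibly randomized map from samples to $\W$. It may know $k,\sigma,\mu,L$ and $\delta$. It is \emph{$s$-sparse} if its output always is.

\subsection{A refinement procedure}

The inputs are a pilot $w^0\in\W$, a radius $r>0$, an integer $m\ge1$, a family $\mathcal J$ of subsets of $[p]$, and two fresh samples of size $n$. Put
\[
V=\{v\in\W:\|v-w^0\|\le r,\ \|v-w^0\|_1\le\sqrt{2k}\,r\},\qquad V_J=\{v\in V:\supp(v)\subseteq J\},
\]
and discard every $J$ for which $V_J$ is empty. Set
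\[
h=1+\log|\mathcal J|,\quad B=2\sqrt{2k}\,r,\quad\eta=\frac1\sigma\sqrt{\frac\Lambda n},\quad\gamma_0=\frac{24Lr^2}m,\quad\gamma=\gamma_0\min\Bigl\{1,\frac nh\Bigr\}.
\]
A \emph{state} $\theta$ consists of a probability vector $\pi$ on $\mathcal J$, points $v_J\in V_J$, and a probability vector $x=(x^+,x^-)\in\R^{2p}$, subject to
\[
\bar v(\theta):=\sum_J\pi_Jv_J=w^0+B(x^+-x^-).
\]
We identify a state with its coordinates $(\pi,(\pi_Jv_J)_J,x)$. In these coordinates the states form a compact convex set. We write $w\sim\theta$ for $w=\frac1m\sum_{i=1}^mv_{J_i}$, where $J_1,\dots,J_m$ are independent draws from $\pi$. Define
\[
\Psi(\theta)=L\|\bar v(\theta)-w^0\|^2+\gamma\Bigl(\KL(\pi\|\mathrm{unif})+\sum_J\pi_J\frac{\|v_J-w^0\|^2}{r^2}\Bigr)+\frac B\eta\KL(x\|\mathrm{unif}).
\]
The three terms will pay for smoothness, sampling and gradient noise, in that order. The procedure has three steps.
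\begin{enumerate}
\item On the first sample $\xi_1,\dots,\xi_n$, compute for $t=1,\dots,n+1$
\[
\theta_t=\argmin_\theta\Phi_{t-1}(\theta),\qquad\Phi_t(\theta):=\Psi(\theta)+\sum_{i\le t}\sum_J\pi_J\,\ell(v_J;\xi_i).
\]
\item Generate $\lceil\log_2(5/\delta)\rceil$ independent candidates. For each, draw $t$ uniformly from $[n]$ and then $w\sim\theta_t$.
\item Return the candidate $\hat w$ with the least empirical risk on the second sample.
\end{enumerate}
The support of $\hat w$ lies in a union of $m$ members of $\mathcal J$.

\subsection{Main results}

\begin{proposition}\label{prop:refine}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} hold and that $\bar w\in V_J$ for some $J\in\mathcal J$. With probability at least $1-\delta$,
\[
\Ex(\hat w)\le C\left(\sigma r\sqrt{\frac{k\Lambda}n}+Lr^2\phi_n(\log(1/\delta))+\frac{Lr^2}m\phi_n(h)\right).
\]
\end{proposition}

\begin{proof}[Proof sketch]
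Maurey's argument charges $Lr^2/m$ for sampling in every round. We show that this charge can be multiplied by a divergence between $\theta_{t+1}$ and $\theta_t$. The be-the-leader inequality absorbs the sum of these divergences, so in effect only $h$ of the $n$ rounds are charged. See Appendix~\ref{app:refine} for the proof.
\end{proof}

\begin{theorem}\label{thm:refine}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:rsc} hold. Each learner below uses $3n$ observations, and its bound holds with probability at least $1-\delta-\delta'_n$.
\begin{itemize}
\item[(a)] For every integer $s\ge k$ there is an $s$-sparse learner with
\[
\Ex(\hat w)\le C\epsilon_n\Bigl(1+\kappa\,\phi_n(\log(1/\delta))+\kappa\,\frac ks\,\phi_n(H)\Bigr).
\]
\item[(b)] There is a learner with $\Ex(\hat w)\le C\epsilon_n\bigl(1+\kappa\,\phi_n(\log(1/\delta))\bigr)$.
\end{itemize}
\end{theorem}

\begin{remark}
Both learners use $\ell_0$-ERM as the pilot. The learner in (a) also keeps a weight for each support of size $k$, so it is not efficient. In (b) the refinement solves only convex programs in $\mathcal O(p)$ variables. By Proposition~\ref{prop:refine}, any pilot with $\ell_2$ and $\ell_1$ errors of the same order can be used instead.
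\end{remark}

\subsection{Minimax lower bounds}

\begin{theorem}\label{thm:minimax}
There is a universal constant $C_0$ such that the following hold for all $n,\sigma,\mu,L$ and for learners that use $n$ observations.
\begin{itemize}
\item[(a)] Let $p\ge2k$ and $\delta\le\delta_0$. For every learner there is a regular instance on which, with probability greater than $\delta$,
\[
\Ex(\hat w)\ge c\,\epsilon_n\bigl(1+\kappa\,\phi_n(\log(1/\delta))\bigr).
\]
\item[(b)] Let $k\le s\le p/C_0$ and $\lambda=\log\min\{p/s,\ e+n/k\}$. For every $s$-sparse learner there is a regular instance on which, with probability greater than $\delta_0$,
\[
\Ex(\hat w)\ge c\,\frac{\sigma^2k\lambda}{\mu n}\cdot\kappa\,\frac ks\,\phi_n(k\lambda).
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
In (a), a rare observation penalizes every point except $\bar w$. In (b), $\bar w$ is a word of an expander code, and a rare observation penalizes the distance to the convex hull of $\bar w$ and a random half of the code. An $s$-sparse vector can be close to the hulls of both halves only if it covers most of $\supp(\bar w)$. Fano's inequality shows that this often fails. See Appendix~\ref{app:minimax} for the proof.
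\end{proof}

Let $\mathfrak R_s(n)$ be the infimum, over $s$-sparse learners with $n$ observations, of the largest $(1-\delta_0)$-quantile of the excess risk over regular instances. Thus $\mathfrak R_p(n)$ is the unrestricted minimax risk.

\begin{corollary}\label{cor:minimax}
Let $n\ge3$. If $p\ge2k$, then $\mathfrak R_p(n)\asymp\frac{\sigma^2H}{\mu n}(1+\kappa/n)$. If $k\le s\le p/C_0$ and $\min\{p/s,n/k\}\ge(p/k)^\alpha$ for some $\alpha\in(0,1]$, then, with constants depending only on $\alpha$,
\[
\mathfrak R_s(n)\asymp\frac{\sigma^2H}{\mu n}\Bigl(1+\frac\kappa n+\kappa\,\frac ks\,\phi_n(H)\Bigr).
\]
Without the condition involving $\alpha$, the two sides differ by a factor of at most $C\log^2(ep/k)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:refine} with $\lfloor n/3\rfloor$ in place of $n$, and both parts of Theorem~\ref{thm:minimax}. We always have $\lambda\ge1$, and the condition involving $\alpha$ gives $k\lambda\ge\alpha H/2$.
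\end{proof}

\begin{remark}
In the range of Corollary~\ref{cor:minimax}, $\ell_0$-ERM is optimal among $k$-sparse learners. If moreover $\kappa\ge n\ge H$, it is worse than the best learner by a factor of order $H$, and $s$-sparse learners close this gap if and only if $s\gtrsim k^2\log(ep/k)$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We found the worst-case excess risk of $\ell_0$-ERM in the white-box regime, and the minimax risk, up to universal constants. For large $\kappa$, the rate $\sigma^2H/(\mu n)$ takes $\kappa H$ observations with $\ell_0$-ERM and only $\kappa$ observations with the best learner. The number of output coordinates interpolates between the two.

Two questions remain. Our bounds for $s$-sparse learners leave a logarithmic gap when $n/k$ or $p/s$ is smaller than every fixed power of $p/k$. We also do not know whether the trade-off of Theorem~\ref{thm:refine}(a) can be attained in polynomial time from a good pilot.

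\appendix

\section{Some Auxiliary Lemmas}\label{app:aux}

The lemmas of this section are proved in Appendix~\ref{app:auxproofs}. Define
\[
D(w;\xi)=\ell(w;\xi)-\ell(\bar w;\xi)-\langle\nabla\ell(\bar w;\xi),w-\bar w\rangle,\qquad D_S(w)=\frac1n\sum_{i=1}^nD(w;\xi_i).
\]
The function $D(\cdot;\xi)$ is convex, nonnegative and zero at $\bar w$, and $\E D(w;\xi)=\Ex(w)$.

We use two standard facts. First, by convexity of the exponential, $\langle\nabla\ell(\bar w;\xi),v\rangle$ is $\sigma^2\|v\|_1^2$-sub-Gaussian. Second, if $X_1,\dots,X_n$ are i.i.d.\ with $|X_i|\le b$, Bernstein's inequality~\cite{BLM13} gives, with probability at least $1-e^{-t}$,
\[
\E X_1-\frac1n\sum_iX_i\le\sqrt{\frac{2t\,\E X_1^2}n}+\frac{2bt}n .
\]

\begin{lemma}\label{lem:sqrt}
The function $\sqrt{D(\cdot;\xi)}$ is $\sqrt{L/2}$-Lipschitz. Hence $D(w;\xi)\le\frac L2\|w-\bar w\|^2$ and $D(w;\xi)\le2D(u;\xi)+L\|w-u\|^2$ for all $w,u$.
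\end{lemma}

\begin{lemma}\label{lem:grad}
Let $\Gamma=\max_{|I|\le2k}\|\nabla_IF_S(\bar w)\|$. Then $\E\Gamma^2\le8\sigma^2H/n$, and $\Gamma^2\le16\mu\epsilon_n$ with probability at least $1-\delta/3$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
For every integer $G\ge1$ and every $\tau\ge0$ there is $z>0$ with $z^2\ge(\log(4G)+\tau)/3$ and the following property. With probability at least $\frac3{64}e^{-\tau}$, one of $G$ independent standard normal variables lies in $(z,2z]$ and all the others lie in $[-z,z]$.
\end{lemma}

We identify a word in $[Q]^k$ with its graph, which is a $k$-subset $A$ of $[k]\times[Q]$. We write $\one_A$ for its indicator vector.

\begin{lemma}\label{lem:code}
Let $k,m\ge1$ and $u\ge u_0:=2^{64}$ be integers. There is a set $\mathcal C$ of $N=\lceil u^{k/8}\rceil$ words in $[mu]^k$ such that:
\begin{itemize}
\item[(i)] if $|J|\le mk$, then $\mathcal L(J):=\{A\in\mathcal C:|A\cap J|>k/2\}$ has fewer than $4m$ members;
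\item[(ii)] if $\beta\in\R^{\mathcal C}$ has at most $4m$ nonzero entries, then $\|\sum_A\beta_A\one_A\|_1\ge\frac k2\|\beta\|_1$.
\end{itemize}
\end{lemma}

\section{Proofs of the Results for $\ell_0$-ERM}

\subsection{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

We first compare $\Ex$ with $D_S$ on a localized set. Let $H_\delta=H+\log(3/\delta)$.

\begin{lemma}\label{lem:chain}
Fix $r,\rho>0$ and let $T=\{w\in\R^p:\|w-\bar w\|_0\le2k,\ \|w-\bar w\|\le r,\ \Ex(w)\le\rho^2\}$. For a universal constant $C_1$, with probability at least $1-\delta/3$,
\[
\sup_{w\in T}\bigl(\Ex(w)-D_S(w)\bigr)\le\frac{\rho^2}2+C_1\frac{Lr^2H_\delta}n .
\]
\end{lemma}

\begin{proof}
Put $b=r\sqrt{L/2}$ and $T_0=\{\bar w\}$. For $j\ge1$ let $T_j$ be a maximal $2^{-j}r$-separated subset of $T$. A volume bound on each support gives $|T_j|\le\binom pk^2(1+2^{j+1})^{2k}\le e^{6jH}$.

Take $(u,v)\in T_j\times T_{j-1}$ with $\|u-v\|\le3\cdot2^{-j}r$, and let $X=D(u;\xi)-D(v;\xi)$. By Lemma~\ref{lem:sqrt},
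\[
|X|\le3\cdot2^{-j}b\bigl(\sqrt{D(u;\xi)}+\sqrt{D(v;\xi)}\bigr).
\]
Since $u,v\in T$, we get $|X|\le6\cdot2^{-j}b^2$ and $(\E X^2)^{1/2}\le6\cdot2^{-j}b\rho$. Apply Bernstein's inequality to every such pair with $t_j=13jH_\delta$. The total failure probability is at most $\sum_{j\ge1}e^{12jH-t_j}\le\delta/3$.

For $w\in T$ let $w_j$ be a nearest point of $T_j$. Each $(w_j,w_{j-1})$ is one of the pairs above, and $w_j\to w$. The function $\Ex-D_S$ is continuous and vanishes at $w_0=\bar w$. Telescoping gives
\[
\Ex(w)-D_S(w)\le\sum_{j\ge1}2^{-j}\Bigl(6b\rho\sqrt{\frac{2t_j}n}+\frac{12b^2t_j}n\Bigr)\le Cb\rho\sqrt{\frac{H_\delta}n}+C\frac{b^2H_\delta}n .
\]
The inequality of arithmetic and geometric means finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
\emph{Part (a).} Let $\Omega$ be the event in Assumption~\ref{as:rsc}. Let $w$ be as in the statement and put $d=\|w-\bar w\|$. On $\Omega$,
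\[
\frac\mu2d^2\le D_S(w)=F_S(w)-F_S(\bar w)-\langle\nabla F_S(\bar w),w-\bar w\rangle\le\epsilon_n+\Gamma d.
\]
On the event of Lemma~\ref{lem:grad} we have $\Gamma\le4\sqrt{\mu\epsilon_n}$. Solving the quadratic inequality gives
\begin{equation}\label{eq:local}
d\le r:=9\sqrt{\epsilon_n/\mu},\qquad D_S(w)\le37\epsilon_n .
\end{equation}

Apply Lemma~\ref{lem:chain} with this $r$ and with $\rho^2=4(37\epsilon_n+C_1Lr^2H_\delta/n)$. Suppose that $\Ex(w)>\rho^2$. Then some $w'$ on the segment from $\bar w$ to $w$ has $\Ex(w')=\rho^2$. This point lies in $T$, and $D_S(w')\le D_S(w)$ by convexity. Therefore
\[
\rho^2\le37\epsilon_n+\frac{\rho^2}2+C_1\frac{Lr^2H_\delta}n=\frac34\rho^2,
\]
a contradiction. So $\Ex(w)\le\rho^2$. Lemma~\ref{lem:sqrt} also gives $\Ex(w)\le Lr^2/2$. Since $Lr^2=81\kappa\epsilon_n$, the two bounds together prove~\eqref{eq:erm}.

For the gap, write
\begin{equation}\label{eq:gap}
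F(w)-F_S(w)=\Ex(w)+[F(\bar w)-F_S(\bar w)]+[F_S(\bar w)-F_S(w)].
\end{equation}
On $\Omega$ the last bracket is at most $\Gamma d-\mu d^2/2\le\Gamma^2/(2\mu)$, which is at most $8\epsilon_n$ on the event of Lemma~\ref{lem:grad}. By Hoeffding's inequality, the first bracket is at most $M\sqrt{\log(3/\delta)/(2n)}$ with probability at least $1-\delta/3$. A union bound completes part (a).

\emph{Part (b).} Let $w=w_{S,k}$ and $\psi=\frac{\sigma^2H}{\mu n}(1+\kappa\phi_n(H))$. The proof of (a) with $\delta=e^{-t}$ shows that
\[
\Prob\bigl(\Omega\cap\{\Ex(w)>C(1+t)^2\psi\}\bigr)\le e^{-t}\qquad(t\ge\log2).
\]
Integrating gives $\E[\Ex(w)\one_\Omega]\le C\psi$. Off $\Omega$ we have $\Ex(w)\le2LR^2$, and by convexity the last bracket of~\eqref{eq:gap} is at most $2R\Gamma\le\Gamma^2/L+LR^2$. The first bracket has mean zero. Taking expectations in~\eqref{eq:gap} and using Lemma~\ref{lem:grad} proves the second inequality. The first holds because the last bracket is nonnegative.
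\end{proof}

\subsection{Proof of Theorem~\ref{thm:ermlow}}\label{app:ermlow}

All our hard instances have the same form. We take $\W=\R^p$. An observation is a pair $\xi=(y,K)$, where $y\in\R^p$ and $K$ is a closed convex set independent of $y$. The loss is
\begin{equation}\label{eq:hard}
\ell(w;\xi)=\frac\mu2\|w-y\|^2+\frac{L-\mu}2\dist^2(w,K).
\end{equation}
It is nonnegative, $\mu$-strongly convex and $L$-smooth. We always arrange that $\bar w\in K$, and that each entry of $\mu(y-\bar w)$ is either $\mathcal N(0,\sigma^2)$ or zero. Then $\nabla\ell(\bar w;\xi)=\mu(\bar w-y)$, the instance is regular, and
\begin{equation}\label{eq:hardrisk}
\Ex(w)=\frac\mu2\|w-\bar w\|^2+\frac{L-\mu}2\,\E\dist^2(w,K).
\end{equation}

\begin{remark}
The lower bounds persist for losses bounded on $\W$, as in~\cite{YL20}. Take $\W$ to be a large ball and clip the Gaussian variables symmetrically at a high level. This preserves Assumption~\ref{as:noise} and~\eqref{eq:hardrisk}, and changes the law of the sample by an arbitrarily small amount in total variation.
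\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ermlow}]
\emph{Construction.} Put $G=\lfloor\sqrt{p/(256k)}\rfloor$, $Q=256G$ and $\tau=\frac14\log(1/\delta)$. Then $kQG\le p$ and $\log Q\ge\log(4G)\ge\frac16\log(ep/k)$. Choose disjoint blocks $I_1,\dots,I_G\subseteq[p]$, each a copy of $[k]\times[Q]$.

At most $2^kQ^{3k/4}$ words agree with a given word in more than $k/4$ positions. A greedy choice therefore gives, in each block, a code of $N\ge Q^{k/4}2^{-k}\ge Q^{k/8}$ words whose pairwise intersections have size at most $k/4$. Take $z$ from Lemma~\ref{lem:gauss} and set
\[
a=\frac{\sigma z}{\mu\sqrt n},\qquad q=\min\Bigl\{\frac12,\frac{\log N+\tau}{2n}\Bigr\}.
\]
Let $\bar w=0$ and $y=\frac\sigma\mu\sum_{b=1}^G\zeta_b\one_{I_b}$, with independent standard normal $\zeta_b$. To draw $K$, delete each codeword of each block independently with probability $q$. Let $K$ be the convex hull of $0$ and the vectors $2a\one_A$ of the remaining codewords.

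\emph{A bad event.} Let $\bar y$ be the sample mean of $y$. With probability at least $\frac3{64}e^{-\tau}$, $\bar y$ equals some $t\in(a,2a]$ on one block $I_b$ and is at most $a$ in absolute value elsewhere. A given codeword survives all $n$ observations with probability $(1-q)^n\ge e^{-2qn}\ge e^{-\tau}/N$. Hence, given $\bar y$, some codeword of $I_b$ survives with probability at least $1-\exp(-e^{-\tau})\ge e^{-\tau}/2$. Both events occur with probability at least $\frac3{128}\sqrt\delta>\delta$.

\emph{The minimizers.} Work on this event. Up to an additive constant, $F_S(w)$ equals $\frac\mu2\|w-\bar y\|^2$ plus a nonnegative penalty. The $k$-sparse minimizers of the first term are the vectors $t\one_A$ with $A\subseteq I_b$ and $|A|=k$. The penalty vanishes at $t\one_A$ when $A$ is a surviving codeword. So every $\ell_0$-ERM solution has the form $t\one_A$ and has zero penalty.

Suppose that $L>\mu$. Then $t\one_A$ lies in each observed set $K$. The generators of $K$ are nonnegative, so a nonzero generator with positive weight has its support inside $A$. Thus $A$ is a codeword. A fresh observation deletes $A$ with probability $q$. In that case $\langle\one_A,v\rangle\le ak/2$ for all $v\in K$, so $\dist(t\one_A,K)\ge a\sqrt k/2$. By~\eqref{eq:hardrisk},
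\[
\Ex(w_{S,k})\ge\frac\mu2a^2k+\frac{L-\mu}8qa^2k\ge\frac{\mu a^2k}8(1+\kappa q).
\]
This also holds when $L=\mu$. Finally, $\mu a^2k\ge c\epsilon_n$ and $q\ge c\,\phi_n(H+\log(1/\delta))$.
\end{proof}

\section{Proofs of the Results with Relaxed Output Sparsity}

\subsection{Proofs of Proposition~\ref{prop:refine} and Theorem~\ref{thm:refine}}\label{app:refine}

For states $\theta,\theta'$ with all $\pi_J>0$, define
\[
\Delta(\theta',\theta)=\KL(\pi'\|\pi)+\sum_J\pi'_J\frac{\|v'_J-v_J\|^2}{r^2}.
\]
The following lemma is the main step.

\begin{lemma}\label{lem:sampling}
Suppose that $\bar w\in V$. For all such $\theta,\theta'$ and every $\xi$,
\[
\frac12\E_{w\sim\theta}D(w;\xi)\le\sum_J\pi'_JD(v'_J;\xi)+L\|\bar v(\theta')-\bar v(\theta)\|^2+\gamma_0\min\{1,\Delta(\theta',\theta)\}.
\]
\end{lemma}

\begin{proof}
Translate so that $\bar w=0$. Every point of $V$ then has norm at most $2r$. Write $D=D(\cdot;\xi)$, $D'=\sum_J\pi'_JD(v'_J)$ and $d=\|\bar v(\theta')-\bar v(\theta)\|$. The vector $w$ has mean $\bar v(\theta)$ and total variance at most $r^2/m$. Lemma~\ref{lem:sqrt} and Jensen's inequality give
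\[
\E D(w)\le2D(\bar v(\theta'))+L\,\E\|w-\bar v(\theta')\|^2\le2D'+Ld^2+Lr^2/m.
\]
This proves the bound with $1$ in place of the minimum.

For the other bound, we reweight the draws from $\pi$ so that they represent $\pi'$. Let $\hat\pi$ be the empirical distribution of $J_1,\dots,J_m$, and define
\[
\omega_J=\min\{1,\pi'_J/\pi_J\},\qquad\nu_J=\omega_J\hat\pi_J+(\pi'_J-\pi_J)_+,
\]
\[
Z=\sum_J\nu_J,\qquad y=\sum_J\nu_Jv'_J,\qquad u=\frac y{\max\{1,Z\}}.
\]
Then $\E\nu_J=\pi'_J$. The point $u$ is a convex combination of $0$ and the $v'_J$, with weight at most $\nu_J$ on $v'_J$. Since $D\ge0$ and $D(0)=0$, it follows that $\E D(u)\le D'$.

Put $\chi=\sum_J\pi_J(1-\omega_J)^2$. The function $t\log t-t+1$ is nonnegative, and it is at least $(1-t)^2/2$ on $[0,1]$. Hence $\chi\le2\KL(\pi'\|\pi)$. We have $\E Z=1$ and $\operatorname{Var}Z\le\chi/m$. Also $\|y\|\le2rZ$, so $\|u-y\|\le2r(Z-1)_+$. Therefore
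\[
\E\|u-y\|^2\le4r^2\chi/m.
\]
Next, $y-w$ has mean $\bar v(\theta')-\bar v(\theta)$, and it differs by a constant vector from $\frac1m\sum_i(\omega_{J_i}v'_{J_i}-v_{J_i})$. Use $\omega_Jv'_J-v_J=\omega_J(v'_J-v_J)-(1-\omega_J)v_J$ and $\pi_J\omega_J^2\le\pi'_J$ to get
\[
\E\|y-w\|^2\le d^2+\frac1m\Bigl(2\sum_J\pi'_J\|v'_J-v_J\|^2+8r^2\chi\Bigr).
\]
The last two displays give $\E\|u-w\|^2\le2d^2+48r^2\Delta(\theta',\theta)/m$. By Lemma~\ref{lem:sqrt},
\[
\E D(w)\le2\E D(u)+L\,\E\|u-w\|^2\le2D'+2Ld^2+2\gamma_0\Delta(\theta',\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Every candidate lies in $V$, where $0\le D\le2Lr^2$. So we may assume that $\log(1/\delta)\le n$. Let $\psi$ be the expression in parentheses in the proposition. Put $\delta_1=\delta/5$, $g_t=\nabla\ell(\bar w;\xi_t)$, $\bar v_t=\bar v(\theta_t)$ and $\Delta_t=\Delta(\theta_{t+1},\theta_t)$. Write $\pi_t,v_{t,J},x_t$ for the components of $\theta_t$.

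\emph{Step 1: a pathwise inequality.} In the coordinates $(\pi,(\pi_Jv_J)_J,x)$, the terms $\pi_J\ell(v_J;\xi)$ and $\pi_J\|v_J-w^0\|^2$ are perspectives of convex functions. So each $\Phi_t$ is convex and continuous on the set of states. Since $\|v-w^0\|_1\le B/2$ on $V$, some state has all entries of $\pi$ and $x$ positive. The function $t\log t$ has slope $-\infty$ at zero, so every minimizer of $\Phi_t$ has this property too.

At such a state $\theta$ the function $\Psi$ is differentiable. Direct calculation shows that its Bregman divergence is
\[
L\|\bar v(\theta')-\bar v(\theta)\|^2+\gamma\Delta(\theta',\theta)+\frac B\eta\KL(x'\|x).
\]
By first-order optimality and convexity of the loss terms, $\Phi_{t-1}(\theta')-\Phi_{t-1}(\theta_t)$ is at least this divergence at $\theta=\theta_t$. In particular $\theta_t$ is unique, and it is a function of $\xi_1,\dots,\xi_{t-1}$. Taking $\theta'=\theta_{t+1}$ gives
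\begin{align*}
\Phi_t(\theta_{t+1})-\Phi_{t-1}(\theta_t)\ge{}&\sum_J\pi_{t+1,J}\,\ell(v_{t+1,J};\xi_t)\\
&+L\|\bar v_{t+1}-\bar v_t\|^2+\gamma\Delta_t+\frac B\eta\KL(x_{t+1}\|x_t).
\end{align*}

Let $\theta^*$ put all its weight on one $J$ with $v_J=\bar w$. Its component $x^*$ consists of the positive and negative parts of $(\bar w-w^0)/B$, with the remaining mass spread uniformly. Then $\|x^*\|^2\le\frac1{4k}+\frac1p$. By Jensen's inequality, $\KL(x^*\|\mathrm{unif})\le\log(2p\|x^*\|^2)\le\Lambda$. Hence
\[
\Psi(\theta^*)\le Lr^2+\gamma h+B\Lambda/\eta\le Cn\psi,
\]
where we used $\gamma h=n\gamma_0\phi_n(h)$.

Sum over $t$, and use $\Phi_n(\theta_{n+1})\le\Phi_n(\theta^*)$ and $\Phi_0\ge0$. Substituting $\ell(v;\xi_t)=\ell(\bar w;\xi_t)+D(v;\xi_t)+\langle g_t,v-\bar w\rangle$, we obtain
\begin{equation}\label{eq:path}
\begin{split}
&\sum_{t=1}^n\Bigl[\sum_J\pi_{t+1,J}D(v_{t+1,J};\xi_t)+L\|\bar v_{t+1}-\bar v_t\|^2+\gamma\Delta_t\Bigr]\\
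&\quad\le Cn\psi+\sum_{t=1}^n\langle g_t,\bar w-w^0\rangle+\sum_{t=1}^n\Bigl[-\langle g_t,\bar v_{t+1}-w^0\rangle-\frac B\eta\KL(x_{t+1}\|x_t)\Bigr].
\end{split}
\end{equation}

\emph{Step 2: the noise.} With probability at least $1-\delta_1$, the first sum on the right is at most $B\sigma\sqrt{2n\log(1/\delta_1)}$. For the second, let $\tilde g_t=(g_t,-g_t)$, so that $\langle g_t,\bar v_{t+1}-w^0\rangle=B\langle\tilde g_t,x_{t+1}\rangle$. By the Gibbs variational formula, the $t$-th bracket is at most $\frac B\eta\log U_t$, where
\[
U_t=\sum_{j=1}^{2p}x_{t,j}\exp(-\eta\tilde g_{t,j}).
\]
Since $x_t$ depends only on the past, $\E[U_t\mid\xi_1,\dots,\xi_{t-1}]\le e^{\eta^2\sigma^2/2}$. Markov's inequality for $\prod_tU_t$ gives $\sum_t\log U_t\le\Lambda/2+\log(1/\delta_1)$ with probability at least $1-\delta_1$. On these two events the right side of~\eqref{eq:path} is at most $Cn\psi$.

\emph{Step 3: the risk of a random candidate.} Let $Y_t=\E_{w\sim\theta_t}D(w;\xi_t)$ and $e_t=\E_{w\sim\theta_t}\Ex(w)$. Considering $h\le n$ and $h>n$ separately, we see that
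\[
\gamma_0\sum_t\min\{1,\Delta_t\}\le\gamma\sum_t\Delta_t+n\gamma_0\phi_n(h).
\]
Lemma~\ref{lem:sampling} is deterministic, so it applies to $(\theta_t,\theta_{t+1},\xi_t)$. With~\eqref{eq:path} it gives $\sum_tY_t\le Cn\psi$.

We have $0\le Y_t\le2Lr^2$ and $\E[Y_t\mid\xi_1,\dots,\xi_{t-1}]=e_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\bigl(\sum_{i\le t}(e_i/2-Y_i)/(2Lr^2)\bigr)$ is a supermartingale. So, outside a further event of probability $\delta_1$,
\[
\frac1n\sum_te_t\le\frac2n\sum_tY_t+\frac{4Lr^2\log(1/\delta_1)}n\le C\psi.
\]
Given the first sample, the left side is the mean excess risk of one candidate. By Markov's inequality and independence, some candidate has excess risk at most $2C\psi$, except with probability $\delta_1$.

\emph{Step 4: selection.} Let $S'$ be the second sample, and condition on the candidates. For each candidate $w$,
\[
F_{S'}(w)-F_{S'}(\bar w)=D_{S'}(w)+\langle\nabla F_{S'}(\bar w),w-\bar w\rangle.
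\]
Here $\E D(w;\xi)^2\le2Lr^2\Ex(w)$ and $\|w-\bar w\|_1\le B$. Apply Bernstein's inequality to the first term and the sub-Gaussian tail bound to the second, in both directions. There are $\mathcal O(\log(1/\delta))$ candidates. So with probability at least $1-\delta_1$, all of them satisfy
\[
|F_{S'}(w)-F_{S'}(\bar w)-\Ex(w)|\le\tfrac12\Ex(w)+C\psi.
\]
Then $\Ex(\hat w)\le3\Ex(w)+4C\psi$ for every candidate $w$. The five failure probabilities sum to $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Let $w^0$ be the $\ell_0$-ERM on the first $n$ observations, and let $r=9\sqrt{\epsilon_n/\mu}$. The vector $w^0-\bar w$ is $2k$-sparse. So by~\eqref{eq:local}, $\bar w\in V$ with probability at least $1-\delta/3-\delta'_n$. Run the procedure on the other $2n$ observations at confidence level $\delta/2$. Note that $\sigma r\sqrt{k\Lambda/n}=9\epsilon_n$ and $Lr^2=81\kappa\epsilon_n$.

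For (a), let $\mathcal J$ consist of all $k$-subsets of $[p]$, and let $m=\lfloor s/k\rfloor$. The output is $s$-sparse, $h\le2H$ and $1/m\le2k/s$. For (b), let $\mathcal J=\{[p]\}$ and $m=1$, so that $h=1\le2\log(1/\delta)$. In both cases Proposition~\ref{prop:refine} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

We use the loss~\eqref{eq:hard} and draw $\bar w$ uniformly from a finite set. A lower bound on the average failure probability then holds for at least one instance.

\begin{proof}[Proof of part (a)]
Let $G=\lfloor p/k\rfloor-1\ge1$ and $\tau=\frac14\log(1/\delta)$. Take $z$ from Lemma~\ref{lem:gauss}, so that $z^2\ge c\Lambda$. Set $a=\sigma z/(\mu\sqrt n)$ and $q=\min\{1/2,\tau/(2n)\}$. Choose disjoint $k$-sets $I_0,\dots,I_G\subseteq[p]$. Let $\bar w=a\one_{I_b}$ with $b$ uniform, and let $y=\bar w+\frac\sigma\mu\sum_{j=0}^G\zeta_j\one_{I_j}$ with independent standard normal $\zeta_j$. Let $K=\{\bar w\}$ with probability $q$, and $K=\R^p$ otherwise.

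With probability at least $e^{-2qn}\ge e^{-\tau}$, all observed sets equal $\R^p$. This event is independent of $b$ and of the vectors $y$. Given it, the test for $b$ with the least error probability picks the largest block mean. After scaling, the block means are independent $\mathcal N(z\one\{j=b\},1)$ variables. The test errs if the $b$-th is at most $z$ and another exceeds $z$. By Lemma~\ref{lem:gauss}, every test therefore errs with overall probability at least $e^{-\tau}\cdot\frac12\cdot\frac3{64}e^{-\tau}>\delta$.

Apply this to the test that picks the vector $a\one_{I_j}$ nearest to $\hat w$. When it errs, $\|\hat w-\bar w\|^2\ge a^2k/2$. By~\eqref{eq:hardrisk},
\[
\Ex(\hat w)=\frac{\mu+(L-\mu)q}2\|\hat w-\bar w\|^2\ge\frac{\mu a^2k}8(1+\kappa q)\ge c\,\epsilon_n\bigl(1+\kappa\phi_n(\log(1/\delta))\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Take $C_0=2u_0$, $m=\lceil s/k\rceil$ and $u=\max\{u_0,\lfloor e^{\lambda/2}\rfloor\}$. Then $kmu\le2su\le p$, so we may regard $I=[k]\times[mu]$ as a subset of $[p]$. Let $\mathcal C$ be the code of Lemma~\ref{lem:code}, with $N$ words. Since $e^{-\lambda/2}\ge\lambda e^{-\lambda}\ge\lambda/(e+n/k)$, we have
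\begin{equation}\label{eq:params}
\log N\ge\max\{8\log2,\ ck\lambda\},\qquad1/u\ge c\,\phi_n(k\lambda).
\end{equation}

Two cases follow from part (a) with $\delta=\delta_0$, because $\lambda\le\Lambda$. The first is $\kappa<2$. The second is $4m>\sqrt N$, where $\frac ks\phi_n(k\lambda)\le\frac{C\log N}{n\sqrt N}\le\frac Cn$. So assume that $\kappa\ge2$ and $4m\le\sqrt N$.

\emph{Construction.} Set
\[
a^2=\frac{\sigma^2\log N}{8\mu^2kn},\qquad q=\min\Bigl\{1,\frac{\log N}{16n}\Bigr\}.
\]
Let $A^*$ be uniform on $\mathcal C$, $\bar w=a\one_{A^*}$ and $y\sim\mathcal N(\bar w,(\sigma/\mu)^2\mathrm{Id}_p)$. Toss a coin with heads probability $q$. On heads, let $\mathcal B$ be uniform among the subsets of $\mathcal C$ that contain $A^*$. On tails, let $\mathcal B=\mathcal C$. Put $K=K_{\mathcal B}:=\conv\{a\one_A:A\in\mathcal B\}$.

\emph{Information.} Reveal $y$, the coin and $\mathcal B$ to the learner. Compare their law with the one in which $y$ has mean zero and, on heads, $\mathcal B$ is uniform among all subsets. This reference law does not depend on $A^*$. So the mutual information between $A^*$ and the sample is at most
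\[
n\Bigl(\frac{\mu^2a^2k}{2\sigma^2}+q\log2\Bigr)\le\frac{\log N}8 .
\]
Let $J=\supp(\hat w)\cap I$. Then $|J|\le mk$, so $|\mathcal L(J)|<4m\le\sqrt N$. Fano's inequality for lists gives
\[
\Prob(A^*\in\mathcal L(J))\le\frac{\frac18\log N+\log2}{\log(N/\sqrt N)}\le\frac12 .
\]

\emph{Geometry.} We claim that if $A^*\notin\mathcal L(J)$, then a fresh $K$ satisfies
\begin{equation}\label{eq:far}
\E\dist^2(\hat w,K)\ge\frac{a^2k}{800\,m}\min\Bigl\{q,\frac1u\Bigr\}.
\end{equation}
Rescale so that $a=1$. Every point of every $K_{\mathcal B}$ is nonnegative, is supported on $I$, and has coordinate sum $k$. If $\sum_{j\in J}\hat w_j\le0.95k$, then $\dist^2(\hat w,K)\ge(k/20)^2/|I|=k/(400mu)$ for every $K$, and~\eqref{eq:far} holds.

Now let $\sum_{j\in J}\hat w_j>0.95k$. The map $\mathcal B\mapsto\mathcal B'=(\mathcal C\setminus\mathcal B)\cup\{A^*\}$ is an involution of the subsets that contain $A^*$. It therefore suffices to show that one of $K_{\mathcal B}$ and $K_{\mathcal B'}$ is at squared distance at least $k/(400m)$ from $\hat w$.

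Suppose instead that $v\in K_{\mathcal B}$ and $v'\in K_{\mathcal B'}$ are both closer. By the Cauchy--Schwarz inequality, each is within $0.05k$ of $\hat w$ in $\ell_1$ norm on $J$. Each therefore has mass at most $0.1k$ outside $J$, and $\|v-v'\|_1\le0.3k$.

Write $v$ and $v'$ as convex combinations of words of $\mathcal B$ and $\mathcal B'$. A word outside $\mathcal L(J)$ has at least $k/2$ elements outside $J$. So such words have total weight at most $0.2$ in each combination. Removing them leaves vectors $\tilde v,\tilde v'$ with $\|\tilde v-\tilde v'\|_1\le0.7k$.

Since $\mathcal B\cap\mathcal B'=\{A^*\}$, the vectors $\tilde v$ and $\tilde v'$ use disjoint subsets of $\mathcal L(J)$. Each has total weight at least $0.8$. Lemma~\ref{lem:code}(ii) gives $\|\tilde v-\tilde v'\|_1\ge0.8k$, a contradiction. This proves~\eqref{eq:far}.

\emph{Conclusion.} By~\eqref{eq:hardrisk}, \eqref{eq:params} and~\eqref{eq:far}, with probability at least $1/2$,
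\[
\Ex(\hat w)\ge\frac L4\cdot\frac{a^2k}{800\,m}\min\Bigl\{q,\frac1u\Bigr\}\ge c\,\frac{\sigma^2k\lambda}{\mu n}\cdot\kappa\,\frac ks\,\phi_n(k\lambda).\qedhere
\]
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:auxproofs}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
This is the self-bounding argument of~\cite{SST10}. For a unit vector $v$ let $f(t)=D(u+tv;\xi)$. Smoothness gives $0\le f(t)\le f(0)+tf'(0)+Lt^2/2$ for all real $t$. Hence $f'(0)^2\le2Lf(0)$, and so $f(t)\le(\sqrt{f(0)}+|t|\sqrt{L/2})^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Each $X_j=\sqrt n\,\nabla_jF_S(\bar w)/\sigma$ is $1$-sub-Gaussian. For an independent standard normal $\zeta$, we have $\E e^{X_j^2/4}=\E e^{\zeta X_j/\sqrt2}\le\E e^{\zeta^2/4}=\sqrt2$. Let $Y$ be the average of the $k$ largest values of $X_j^2/4$. Then $\Gamma^2\le8k\sigma^2Y/n$. By convexity $e^Y\le\frac1k\sum_je^{X_j^2/4}$, so $\E e^Y\le\sqrt2p/k$. Jensen's inequality gives $\E Y\le\log(ep/k)$. Markov's inequality gives $Y\le\log(3\sqrt2p/(k\delta))\le2\Lambda$ with probability at least $1-\delta/3$.
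\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\zeta$ be standard normal with density $\varphi$. Choose $z$ so that $\Prob(|\zeta|>z)=\beta:=e^{-\tau}/(4G)$. Since $\beta\le1/4$, we have $z>1$. Thus $\beta\ge2\varphi(z+1)\ge2\varphi(2z)\ge e^{-3z^2}$, which is the bound on $z^2$. For $t\ge z$ we have $\varphi(t+z)\le e^{-3/2}\varphi(t)$, so $\Prob(z<\zeta\le2z)\ge\beta/4$. The event in question has probability at least $G\frac\beta4(1-G\beta)\ge\frac3{64}e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Draw $N$ independent uniform words. Fix $t\le4m$ of them and reveal their $kt$ symbols one at a time. Each symbol repeats an earlier symbol in the same position with conditional probability at most $4/u$. So more than $kt/4$ repeats occur with probability at most $2^{kt}(4/u)^{kt/4}$. Since $N\le2^ku^{k/8}$, the union bound over all choices is at most $\sum_{t\ge1}(6u^{-1/8})^{kt}<1$. Hence there is a choice in which any $t\le4m$ words cover at least $3kt/4$ points. The case $t=2$ shows that the words are distinct.

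For (i), any $4m$ words of $\mathcal L(J)$ would cover fewer than $|J|+2mk\le3mk$ points, which is impossible.

For (ii) we follow~\cite{BGIKS08}. List the words with nonzero coefficients as $A_1,A_2,\dots$, in decreasing order of $|\beta_A|$. Let $n_i$ be the number of points of $A_i$ that lie in no earlier word. The triangle inequality in each coordinate gives
\[
\Bigl\|\sum_A\beta_A\one_A\Bigr\|_1\ge\sum_i|\beta_{A_i}|(2n_i-k).
\]
The covering property gives $\sum_{i\le t}(2n_i-k)\ge kt/2$ for every $t$. Summation by parts finishes the proof.
\end{proof}

\end{document}
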